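# Assumption-Free Stability of Unlabeled Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bagging makes every algorithm with bounded Euclidean output stable under deletion of a data point. This guarantee does not cover clusterings, mixtures and other models whose $\ell$ components come in arbitrary order, because such models have no linear average. We determine what stability costs in this setting. We construct a consensus rule under which every bagged algorithm with bounded output has mean squared instability $O(\ell^5/n)$ on every dataset of size $n$, independently of the dimension. The rule increases the root mean squared error by a factor $O(\ell)$, and by a factor close to one if the components of the target are well separated. Both the rate $1/n$ and the factor $O(\ell)$ are optimal. In fact, if the factor is at most $\ell/8$, the worst-case instability does not tend to zero at all. The upper bound rests on a convex program whose solution can be rounded consistently. The lower bound is topological.

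**Contents.** 1 Introduction · 2 Model Spaces · 3 Stability of a Bagged Model · 4 Conclusion · A Preliminaries · B Proofs

## 1 Introduction

A learning algorithm is stable if deleting one data point has little effect on its output. Stability underlies generalization bounds, predictive inference and the reproducibility of scientific findings, but it is hard to verify for a given algorithm. Bagging [2] avoids the verification: it runs the algorithm on random bags of the data and averages the results. Soloff, Barber and Willett proved that this stabilizes every algorithm on every dataset, first for bounded real outputs [21] and then for bounded outputs in a Hilbert space [22]. The mean squared effect of a deletion is $O(1/n)$ in any dimension. Extensions to class labels and rankings average score vectors and return sets of candidates [16, 23].

Many algorithms return $\ell$ components in no particular order. Examples are clusters, k-means centers, mixture components, topics and dictionary atoms. The guarantees above leave this case open. The customary remedy is to match the components of different runs before averaging [7], ideally by computing a Fréchet mean. Such a mean is unique if all runs lie close to a model with distinct components [12]. In general it is (i) not unique, (ii) hard to compute [17], and (iii) impossible to estimate uniformly near a tie [11].

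Other known constructions do not fill the gap. Private aggregation of unordered centers is accurate when the runs are concentrated or well separated [4, 19]. Lipschitz clustering maps [14, 15] take finite sets as input, not weighted ensembles. The closest available result follows by combining [22] with Almgren's Euclidean embedding of unordered tuples and his retraction onto its image [5, Theorem 2.1]. It gives the rate $1/n$, but the constants for both stability and accuracy depend on the dimension as well as on $\ell$. For a partition, the dimension is the number of objects being clustered.

We ask whether a dimension-free guarantee exists and how much accuracy it must give up. We obtain four results.

1. *Stability without assumptions.* We introduce the fused mean of an ensemble. Bagging with the fused mean stabilizes every algorithm at the optimal rate in $n$, in every dimension. Polynomially many bags suffice.
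2. *The price of stability.* The fused mean loses a factor of at most $133\ell$ in accuracy. No procedure that loses at most $\ell/8$ has vanishing worst-case instability, whether it is deterministic or draws fresh random bits in each run.
3. *Separated components.* For a target with distinct components, the factor is at most $1.02$, up to a term of second order in the error.
4. *Further symmetries.* The guarantee extends to components that are themselves defined only up to sign, or up to any finite group of orthogonal maps.

Section 2 describes the space of unlabeled models. Section 3 defines the fused mean and states the results. Section 4 summarizes them and lists their limitations. The appendix contains the proofs.

## 2 Model Spaces

We treat an unlabeled model as an orbit of labeled ones, as is done for partitions in [12]. This section introduces the resulting metric, ensembles, and the region in which labels are unambiguous.

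### 2.1 Models

Let $\ell\ge2$ and $d\ge1$. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$. A tuple $\mathbf x=(x_1,\dots,x_\ell)\in(\mathbb R^d)^\ell$ has norm $\|\mathbf x\|=(\sum_k|x_k|^2)^{1/2}$. The symmetric group $\Pi$ acts on tuples by permuting their components.

Let $\mathcal X\subseteq(\mathbb R^d)^\ell$ be nonempty, closed, convex and $\Pi$-invariant. A *model* is an orbit $X\in\mathcal P=\mathcal X/\Pi$, and the elements of the orbit are its *representations*. The distance between models is
$$\delta(X,Y)=\min\{\|\mathbf x-\mathbf y\|:\ \mathbf x\in X,\ \mathbf y\in Y\}.$$
For k-means centers, $\mathcal X=(\mathbb R^d)^\ell$. For soft partitions of $d$ fixed objects, $\mathcal X$ consists of the tuples of nonnegative vectors that sum to the all-ones vector $\mathbf 1$.

### 2.2 Ensembles

An *ensemble* is a finitely supported probability measure $\mu=(\mu_X)$ on $\mathcal P$. Its Fréchet function and its variation are
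$$F_\mu(Z)=\sum_X\mu_X\,\delta(X,Z)^2,\qquad V(\mu)=\inf_{Z\in\mathcal P}F_\mu(Z).$$
A minimizer of $F_\mu$ is a Fréchet mean. The variation is at most the squared radius of $\mathcal P$.

### 2.3 Asymmetry

Following Jain [12, Section 3.3], the *degree of asymmetry* of a model $Z$ with representation $\mathbf z$ is
$$\alpha_Z=\min\{\|\mathbf z-P\mathbf z\|:\ P\in\Pi,\ P\ne\mathrm{id}\}.$$
It is positive exactly when the components of $Z$ are distinct. We use his observation that $\mathcal P$ is Euclidean within distance $\alpha_Z/4$ of $Z$. Precisely, if $\|\mathbf x-\mathbf z\|<\alpha_Z/4$ and $\|\mathbf y-\mathbf z\|<\alpha_Z/4$, the triangle inequality gives
$$\|\mathbf x-P\mathbf y\|>\alpha_Z/2>\|\mathbf x-\mathbf y\|\qquad\text{for all }P\neq\mathrm{id}.\tag{1}$$

## 3 Stability of a Bagged Model

This section first states the problem and defines the fused mean. It then gives the upper bound and the matching lower bounds. The last two parts treat separated components and further symmetries. Throughout, $c$ denotes universal constants.

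### 3.1 Stability and Accuracy

Here we specify the two requirements that a stabilizing procedure should meet.

A dataset $D$ is a multiset of $n\ge2$ points, and $D^{-i}$ is $D$ without its $i$-th point. A *base algorithm* $\mathcal A$ maps datasets to models, possibly using finitely many random bits. A *bag* consists of $m$ points drawn uniformly from $D$, either with replacement, or without replacement and with $m<n$. A given point enters the bag with probability $p=1-(1-1/n)^m$ or $p=m/n$, respectively. The *bagged ensemble* $\mu_D$ is the distribution of the output of $\mathcal A$ on a random bag. The same $m$ is used for $D$ and $D^{-i}$.

A *wrapper* is any procedure, possibly randomized, that receives $\mathcal A$, $m$ and $D$ and returns a model $W(D)$. It need not be based on bagging. Its *instability* at $D$ is
$$I(D)=\frac1n\sum_{i=1}^n\mathbb E\,\delta\big(W(D),W(D^{-i})\big)^2,$$
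where different runs use independent random bits. For deterministic wrappers, this is the mean-square notion of [22].

A wrapper with constant output is perfectly stable, so we also require accuracy. A wrapper has *accuracy factor* $C$ if
$$\mathbb E\,\delta(W(D),Z)^2\le C^2\,F_{\mu_D}(Z)\qquad\text{for all }\mathcal A,\ D\text{ and }Z\in\mathcal P.$$
Thus, whatever the true model $Z$ is, the root mean squared error of the wrapper is at most $C$ times that of the base algorithm on one bag.

For labeled Euclidean outputs, ordinary bagging has $C=1$ by Jensen's inequality, and the argument of [21, 22] gives
$$I(D)\le\frac{p}{(1-p)(n-1)}\,V(\mu_D).\tag{2}$$

### 3.2 The Fused Mean

We now construct a substitute for the average. It has three steps.

*Match.* Fix a representation $\mathbf x^X$ of every model $X$. For every pair $X,Y$, fix a permutation $\sigma_{XY}$ with
$$\sum_k\big|x_k^X-x^Y_{\sigma_{XY}(k)}\big|^2=\delta(X,Y)^2,$$
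such that $\sigma_{YX}=\sigma_{XY}^{-1}$ and $\sigma_{XX}=\mathrm{id}$. These choices are arbitrary but do not depend on the ensemble. The matchings need not be consistent around cycles.

*Fuse.* For a family $y=(\mathbf y^X)$ of tuples in $(\mathbb R^d)^\ell$, indexed by the support of $\mu$, put
$$(\nabla y)^{XY}_k=y^X_k-y^Y_{\sigma_{XY}(k)},\qquad T_\mu(y)=\sum_{X,Y}\mu_X\mu_Y\sum_k\big|(\nabla y)^{XY}_k\big|,\qquad \|y\|_\mu^2=\sum_X\mu_X\|\mathbf y^X\|^2 .$$
Let $x=(\mathbf x^X)$, $e_\mu=T_\mu(x)$ and $\lambda_\mu=\Lambda\,\ell\,e_\mu$ with $\Lambda=4096$. The *fused family* $y_\mu$ is the unique minimizer of the strictly convex function
$$y\mapsto\|y-x\|_\mu^2+\lambda_\mu T_\mu(y).\tag{3}$$
The penalty is that of convex clustering and the network lasso [9, 10], applied to the graph of matched components.

*Round.* Let $[a]$ denote the unit mass at $a\in\mathbb R^d$. Pool the components of $y=y_\mu$ into the measure
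$$\nu_\mu=\sum_X\mu_X\sum_k\big[y^X_k\big],$$
which has total mass $\ell$. Round the mass of each atom to the nearest integer, and call the result $\hat\nu_\mu$.

Rounding atoms separately would normally change the total mass. Here it does not.

**Theorem 3.1.** *For every ensemble $\mu$, the mass of each atom of $\nu_\mu$ is within $1/32$ of an integer, and $\hat\nu_\mu$ has total mass exactly $\ell$.*

Hence $\hat\nu_\mu=\sum_k[a_k]$ for a tuple $\mathbf a$ that is unique up to order. The *fused mean* $M(\mu)$ is the orbit of the Euclidean projection of $\mathbf a$ onto $\mathcal X$.

### 3.3 Stability of the Fused Mean

This part contains the main upper bound.

Let $W_\infty(D)=M(\mu_D)$. For finite $N$, let $W_N(D)$ be the fused mean of the empirical ensemble obtained from $N$ independent bags. Computing it takes $N$ runs of $\mathcal A$, at most $\binom N2$ assignment problems, and the solution of (3).

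**Theorem 3.2.** *Let $N\in\{1,2,\dots,\infty\}$. In every dimension $d$, the following holds.*

1. *The wrapper $W_N$ has accuracy factor $133\,\ell$.*
2. *For every base algorithm and every dataset $D$ of size $n$, its instability satisfies*
$$I(D)\le\frac{c\,\ell^5}{(1-p)^2}\Big(\frac pn+\frac1N\Big)V(\mu_D).$$

The theorem assumes neither separated components nor a unique Fréchet mean. It reaches the rate of (2) with $N=\lceil n/p\rceil$ bags. That rate cannot be improved.

**Proposition 3.3.** *Let $\mathcal X=(\mathbb R^d)^\ell$. For every wrapper with a finite accuracy factor and all $m,n$, there are a base algorithm and a dataset $D$ of size $n$ with $I(D)>0$ and $I(D)\ge\frac p{4n}V(\mu_D)$.*

### 3.4 The Price of Stability

Next we show that a loss of accuracy linear in $\ell$ is necessary for any vanishing rate.

**Theorem 3.4.** *Let $d\ge2\ell+2$ and $\mathcal X=(\mathbb R^d)^\ell$. There are a number $m_0(\ell)$ and a base algorithm, whose output components are unit vectors summing to zero, with the following property. For all $m,n\ge m_0(\ell)$ and every wrapper with accuracy factor $\ell/8$, some dataset $D$ of size $n$ has*
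$$I(D)\ge\frac1{256\,(\ell+1)^9}.$$

The lower bound does not depend on $n$. Theorems 3.2 and 3.4 therefore locate a threshold at accuracy factor $\Theta(\ell)$. Above it, the Euclidean rate is attainable. Below it, more data does not remove the instability.

The same threshold holds for soft partitions. The similarity $x_k\mapsto(\mathbf 1+x_k)/\ell$ turns the outputs of the base algorithm into soft partitions of $d$ objects, and it only rescales the lower bound by $\ell^{-2}$.

Minkowski's inequality gives $\delta(W,Z)\le F_\mu(W)^{1/2}+F_\mu(Z)^{1/2}$ and $F_\mu(W)^{1/2}\le\delta(W,Z)+F_\mu(Z)^{1/2}$. So the threshold can also be expressed as an approximation ratio.

**Corollary 3.5.** *Let $\ell\ge16$, and let $d$ and $\mathcal X$ be as in Theorem 3.4. Call a wrapper $\kappa$-approximate if always $F_{\mu_D}(W(D))\le\kappa V(\mu_D)$.*

1. *The conclusion of Theorem 3.4 holds for every $(\ell/16)^2$-approximate wrapper. In particular, it holds for every selection of Fréchet means.*
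2. *The stable wrapper $W_\infty$ is $(134\,\ell)^2$-approximate.*

### 3.5 Asymmetric Targets

The factor $\ell$ is a worst-case price. We show that the fused mean does not pay it when the error of the ensemble is small relative to the asymmetry of the target.

**Theorem 3.6.** *For every ensemble $\mu$ and every model $Z$ with $\alpha_Z>0$,*
$$\delta(M(\mu),Z)\le1.02\,F_\mu(Z)^{1/2}+c\,\ell^{5/2}\,\frac{F_\mu(Z)}{\alpha_Z}.$$

For a fixed target with distinct components, the second term becomes negligible as $F_\mu(Z)\to0$. The rule achieves this without knowing $\alpha_Z$, and some runs may lie far from $Z$.

### 3.6 Further Symmetries

Finally, we consider components with symmetries of their own. Independent components and dictionary atoms are defined up to sign, and convolutional filters up to cyclic shifts.

Let $K$ be a finite group of orthogonal maps of $\mathbb R^d$. Consider tuples in $(\mathbb R^d)^\ell$ up to reordering and up to the action of $K$ on each component, with distance given by
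$$\delta_K(X,Y)^2=\min_{\sigma}\sum_k\min_{g\in K}|x_k-g\,y_{\sigma(k)}|^2 .$$

**Corollary 3.7.** *On this space there is a consensus rule for which Theorem 3.2 holds with $\ell|K|$ in place of $\ell$.*

## 4 Conclusion

Assumption-free stability extends to models with unlabeled components, at the Euclidean rate in $n$ and with no dependence on the dimension. Unlike in the Euclidean case, it costs accuracy. The worst-case cost is a factor $\Theta(\ell)$ in root mean squared error, or $\Theta(\ell^2)$ in the Fréchet function. The fused mean attains this order and loses almost nothing when the components of the target are well separated.

The results have three limitations. First, we do not show that the factor $\ell^5$ in the instability is optimal. The universal constants are large, and the analysis concerns the exact minimizer of (3). Second, the lower bound needs $d\ge2\ell+2$, so the threshold may be smaller in low dimension. Third, the lower bound does not cover wrappers that reuse one random seed for $D$ and $D^{-i}$, which the definition in [21] permits. The upper bound holds under either convention.

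## References

1. W. K. Allard and F. J. Almgren. The structure of stationary one dimensional varifolds with positive density. *Invent. Math.* 34, 1976.
2. L. Breiman. Bagging predictors. *Machine Learning* 24, 1996.
3. G. Chichilnisky. Social choice and the topology of spaces of preferences. *Adv. Math.* 37, 1980.
4. E. Cohen, H. Kaplan, Y. Mansour, U. Stemmer and E. Tsfadia. Differentially-private clustering of easy instances. *ICML*, 2021.
5. C. De Lellis and E. Spadaro. Q-valued functions revisited. *Mem. Amer. Math. Soc.* 211, 2011.
6. A. Dold. Simple proofs of some Borsuk–Ulam results. *Contemp. Math.* 19, 1983.
7. S. Dudoit and J. Fridlyand. Bagging to improve the accuracy of a clustering procedure. *Bioinformatics* 19, 2003.
8. M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.* 24, 1995.
9. D. Hallac, J. Leskovec and S. Boyd. Network lasso: clustering and optimization in large graphs. *KDD*, 2015.
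10. T. D. Hocking, A. Joulin, F. Bach and J.-P. Vert. Clusterpath: an algorithm for clustering using convex fusion penalties. *ICML*, 2011.
11. S. Hundrieser, B. Eltzner and S. F. Huckemann. A lower bound for estimating Fréchet means. arXiv:2402.12290, 2024.
12. B. J. Jain. Homogeneity of cluster ensembles. arXiv:1602.02543, 2016.
13. R. L. Jerrard. Lower bounds for generalized Ginzburg–Landau functionals. *SIAM J. Math. Anal.* 30, 1999.
14. L. V. Kovalev. Lipschitz retraction of finite subsets of Hilbert spaces. *Bull. Aust. Math. Soc.* 93, 2016.
15. L. V. Kovalev. Lipschitz clustering in normed spaces and barycentric spaces. arXiv:2610.31555, 2026.
16. R. Liang, J. A. Soloff, R. F. Barber and R. Willett. Assumption-free stability for ranking problems. Preprint, 2025.
17. D. G. Mixon, T. Needham and N. Willey. Certifiably correct Fréchet means in orbit spaces. arXiv:2610.24191, 2026.
18. H. L. Montgomery. *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis.* AMS, 1994.
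19. K. Nissim, S. Raskhodnikova and A. Smith. Smooth sensitivity and sampling in private data analysis. *STOC*, 2007.
20. E. Sandier. Lower bounds for the energy of unit vector fields and applications. *J. Funct. Anal.* 152, 1998.
21. J. A. Soloff, R. F. Barber and R. Willett. Bagging provides assumption-free stability. *J. Mach. Learn. Res.* 25, 2024.
22. J. A. Soloff, R. F. Barber and R. Willett. Stability via resampling: statistical problems beyond the real line. arXiv:2405.09511, 2024.
23. J. A. Soloff, R. F. Barber and R. Willett. Building a stable classifier with the inflated argmax. *NeurIPS*, 2024.

## A Preliminaries

We collect a resampling inequality, three facts about measures with integer masses, and the optimality conditions of (3).

### A.1 Notations

Measures on $\mathbb R^d$ are signed and finitely supported. We write $\eta(f)=\int f\,d\eta$. An *integer measure* has integer masses. Balls are closed and have positive radius unless stated otherwise. For a ball $B$ of radius $R_B$, define the seminorms
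$$\|\eta\|_B=\sup\{|\eta(f)|:\ f\ge0\text{ is 1-Lipschitz and vanishes outside }B\},\qquad\|\eta\|_*=\sup_B\frac{\|\eta\|_B}{R_B}.$$
Every $f$ in the first supremum is bounded by $R_B$. We fix $\varepsilon=1/32$.

We identify an unordered tuple with the measure $\sum_k[x_k]$. We also use the distance
$$\delta_1(X,Y)=\min_\sigma\sum_k|x_k-y_{\sigma(k)}|\ \ge\ \delta(X,Y).$$
By Kantorovich–Rubinstein duality and Birkhoff's theorem, $\delta_1(X,Y)$ is the maximum of $(X-Y)(f)$ over all 1-Lipschitz $f$. The maximizer can be taken nonnegative, by adding a large constant and taking the positive part.

The projection onto $\mathcal X$ is 1-Lipschitz, commutes with $\Pi$ and fixes $\mathcal X$. It can therefore only improve our upper bounds. In their proofs we omit it and take $M(\mu)=\hat\nu_\mu$.

### A.2 Resampling

The following inequality is the core of [21, 22]. We include a proof for completeness.

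**Proposition A.1.** *Let $\mu=\mu_D$ and $\mu^i=\mu_{D^{-i}}$. Then $\mu^i\le\mu/(1-p)$. Every map $\phi$ from the support of $\mu$ to a Euclidean space satisfies*
$$\frac1n\sum_i\Big\|\sum_Y(\mu^i_Y-\mu_Y)\phi(Y)\Big\|^2\le\frac p{(1-p)(n-1)}\sum_Y\mu_Y\|\phi(Y)\|^2 .$$

*Proof.* A bag from $D^{-i}$ is a bag from $D$ conditioned to omit point $i$. This gives the first claim. It also shows that the $i$-th inner sum is $\mathbb E[h_i\phi(Y)]$, where $Y$ is the output on a bag from $D$ and $h_i=\mathbb 1\{i\text{ is omitted}\}/(1-p)-1$.

The Gram matrix of the $h_i$ has diagonal entries $p/(1-p)$. In both sampling schemes, its off-diagonal entries have a common value $-s\le0$. Positive semidefiniteness gives $(n-1)s\le p/(1-p)$. So the largest eigenvalue is at most $\frac n{n-1}\cdot\frac p{1-p}$. Bessel's inequality, applied to each coordinate of $\phi$, completes the proof. ∎

### A.3 Integer Measures

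The first result splits a test function for an integer measure into pieces whose supports are no wider than twice their integrals. Its proof is related to moat growing [8] and to the vortex ball construction [13, 20].

**Proposition A.2.** *Let $\zeta$ be an integer measure, let $f_0\ge0$ be 1-Lipschitz, and let $0<L\le\zeta(f_0)$. Then there are finitely many 1-Lipschitz functions $f_j\ge0$ such that*

1. *$f=\sum_jf_j$ is 1-Lipschitz, $f\le f_0$ and $\zeta(f)=L$;*
2. *$L_j=\zeta(f_j)$ is positive, and $f_j$ vanishes outside a ball of radius $2L_j$.*

*Proof.*

**1.** Let $S$ be the support of $\zeta$. Consider the 1-Lipschitz functions $h$ on $S$ with $0\le h\le f_0$ and $\zeta(h)\ge L$. They form a nonempty compact set. Choose one that minimizes $\sum_{a\in S}h(a)$. Then $\zeta(h)=L$, since otherwise $h$ could be scaled down. Define
$$f(u)=\max_{a\in S}\,(h(a)-|u-a|)_+ .$$
This function is 1-Lipschitz, agrees with $h$ on $S$, and is at most $f_0$. For $t\ge0$, the set $\{f>t\}$ is the union of the open balls with centers $a\in S$ and radii $(h(a)-t)_+$. It has finitely many connected components, and each of them meets $S$.

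**2.** We claim that every component $O$ of $\{f>t\}$ has $\zeta(O)\ge1$. For $\tau>0$, replace $f$ on $O$ by $\max(f-\tau,t)$. Both functions are 1-Lipschitz and equal $t$ on the boundary of $O$. Every segment leaving $O$ meets this boundary, so the modified function is 1-Lipschitz. It lies between $0$ and $f$.

For small $\tau$, the modification lowers $h$ by exactly $\tau$ on $S\cap O$. Minimality of $h$ forces $L-\tau\zeta(O)<L$. Since $\zeta(O)$ is an integer, the claim follows.

**3.** Let $U_j$ be the components of $\{f>0\}$, and put $f_j=f\,\mathbb 1_{U_j}$. These functions are 1-Lipschitz by the same boundary argument. Let $N_j(t)$ be the number of components of $U_j\cap\{f>t\}$. Part 2 gives
$$L_j=\int_0^\infty\zeta(U_j\cap\{f>t\})\,dt\ge\int_0^\infty N_j(t)\,dt>0 .$$
Project $U_j\cap\{f>t\}$ orthogonally onto a line, and let $\Gamma(t)$ be the length of the image. The image is a finite union of intervals with fixed centers and radii $(h(a)-t)_+$, and it has at most $N_j(t)$ components. Hence $\Gamma$ is continuous and piecewise linear, with $-\Gamma'(t)\le2N_j(t)$ almost everywhere. It vanishes for large $t$, so $\Gamma(0)\le2L_j$.

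The image of the connected set $U_j$ is an interval, and the line was arbitrary. Therefore $U_j$ has diameter at most $2L_j$. ∎

The second result says that an error which is small on every ball cannot hide the difference between two models.

**Proposition A.3.** *Let $X,Y$ be unordered $\ell$-tuples with $X-Y=\eta+\xi$. Suppose that $\|\eta\|_*\le1/4$ and that $|\xi(f)|\le t$ for all 1-Lipschitz $f$. Then $\delta_1(X,Y)\le2t$.*

*Proof.* We may assume that $L=\delta_1(X,Y)>0$. Apply Prop. A.2 to $\zeta=X-Y$ and a nonnegative dual maximizer $f_0$. We obtain
$$L=\xi(f)+\sum_j\eta(f_j)\le t+\frac14\sum_j2L_j=t+\frac L2 .\qquad∎$$

The third result says that a measure which is nearly integral on every ball can be rounded atom by atom.

**Proposition A.4.** *Let $\nu\ge0$ have integer total mass. Suppose that for every ball $B$ there is an integer measure $\chi_B$, supported in the support of $\nu$, with $\|\nu-\chi_B\|_B\le\varepsilon R_B$. Let $\hat\nu$ be the atomwise rounding of $\nu$. Then:*

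1. *The masses of $\nu$ and $\hat\nu$ at each atom differ by at most $\varepsilon$.*
2. *$\|\nu-\hat\nu\|_*\le3\varepsilon$.*
3. *$\hat\nu$ and $\nu$ have the same total mass.*

*Proof.*

**1.** Choose $r_0>0$ so that every ball of radius at most $r_0$ contains at most one atom. Let $B$ be the ball of radius $r_0$ around an atom $a$. Testing with $(r_0-|u-a|)_+$ gives $|\nu(\{a\})-\chi_B(\{a\})|\le\varepsilon$. So $\hat\nu(\{a\})=\chi_B(\{a\})$, and the first assertion holds.

**2.** We prove $\|\nu-\hat\nu\|_B\le3\varepsilon R_B$ for $R_B\le2^sr_0$ by induction on $s$. The case $s=0$ follows from Part 1.

Let $R=R_B\le2^{s+1}r_0$, and suppose that $\|\chi_B-\hat\nu\|_B>L:=2\varepsilon R$. Apply Prop. A.2 to $\zeta=\pm(\chi_B-\hat\nu)$, with the appropriate sign and a function $f_0$ that vanishes outside $B$. Then $f$ vanishes outside $B$ as well. Each $f_j$ vanishes outside a ball of radius $2L_j\le4\varepsilon R\le2^sr_0$, so the induction hypothesis applies to it. Hence
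$$L\le|(\chi_B-\nu)(f)|+\sum_j|(\nu-\hat\nu)(f_j)|\le\varepsilon R+3\varepsilon\cdot2L=\Big(\frac12+6\varepsilon\Big)L<L .$$
This contradiction shows that $\|\chi_B-\hat\nu\|_B\le2\varepsilon R$. The triangle inequality completes the induction.

**3.** Test Part 2 with $(R-|u|)_+$, divide by $R$, and let $R\to\infty$. The total masses differ by at most $3\varepsilon<1$. Both are integers, so they agree. ∎

### A.4 Fused Families

Let $y=y_\mu$, $e=e_\mu$ and $\lambda=\lambda_\mu$. If $e=0$, then $\mu$ is a point mass and $y=x$. All statements of this subsection then hold with $g=0$. So assume that $e>0$. Comparing the values of (3) at $y$ and at $x$ gives
$$\|y-x\|_\mu\le\sqrt{\lambda e}=64\sqrt\ell\,e,\qquad T_\mu(y)\le e.\tag{4}$$

By optimality, there are subgradients $g^{XY}_k$ of $|\cdot|$ at $(\nabla y)^{XY}_k$ such that
$$2(x_k^X-y_k^X)=\lambda\sum_Y\mu_Y\big(g_k^{XY}-g^{YX}_{\sigma_{XY}(k)}\big).$$
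Since $(\nabla y)^{YX}_{\sigma_{XY}(k)}=-(\nabla y)^{XY}_k$, half of the difference in parentheses is again a subgradient at $(\nabla y)^{XY}_k$. We use it in place of $g_k^{XY}$. Writing $\mathbf g^{XY}=(g_k^{XY})_k$, we then have
$$g^{YX}_{\sigma_{XY}(k)}=-g_k^{XY},\qquad|g_k^{XY}|\le1,\qquad\mathbf x^X-\mathbf y^X=\lambda\sum_Y\mu_Y\,\mathbf g^{XY}.\tag{5}$$
In particular, $\mathbf g^{XX}=0$. For any weights $\rho$ on the support of $\mu$ and any family $w$, the antisymmetry yields
$$\sum_X\rho_X\Big\langle\sum_Y\rho_Y\mathbf g^{XY},\mathbf w^X\Big\rangle=\frac12\sum_{X,Y}\rho_X\rho_Y\big\langle\mathbf g^{XY},(\nabla w)^{XY}\big\rangle.\tag{6}$$

The next result shows that matched components of the fused family nearly agree at every location and scale. The proof adapts the first-variation argument behind density bounds for stationary networks [1].

**Proposition A.5.** *For every ball $B$,*
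$$\sum_{X,Y}\mu_X\mu_Y\sum_k\Big\|\big[y_k^X\big]-\big[y^Y_{\sigma_{XY}(k)}\big]\Big\|_B\le\varepsilon R_B .$$

*Proof.* Let $a$ be the center of $B$, and let $\pi_B$ be the Euclidean projection onto $B$. We first show that every subgradient $g$ of $|\cdot|$ at $u-v$ satisfies
$$\big\|[u]-[v]\big\|_B\le\langle g,\pi_B(u)-\pi_B(v)\rangle.\tag{7}$$
Both sides vanish if $u=v$. Otherwise $g=(u-v)/|u-v|$. The left side is at most the length of the part of the segment from $v$ to $u$ that lies in $B$. The function $s\mapsto\langle g,\pi_B(v+sg)\rangle$ is nondecreasing, because projections onto convex sets are monotone. It has slope one while $v+sg\in B$. So the right side is at least that length.

Now put $w_k^X=\pi_B(y_k^X)-a$, so that $\|w\|_\mu\le\sqrt\ell R_B$. By (7), (6), (5) and (4), the sum in the assertion is at most
$$\frac2\lambda\sum_X\mu_X\langle\mathbf x^X-\mathbf y^X,\mathbf w^X\rangle\le\frac2\lambda\sqrt{\lambda e}\,\sqrt\ell\,R_B=\frac{2R_B}{\sqrt\Lambda}=\varepsilon R_B .\qquad∎$$

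## B Proofs

### B.1 Proof of Theorem 3.1

Put $\nu_\mu^X=\sum_k[y_k^X]$ with $y=y_\mu$, so that $\nu_\mu=\sum_X\mu_X\nu_\mu^X$. Prop. A.5 and the triangle inequality give
$$\sum_X\mu_X\|\nu^X_\mu-\nu_\mu\|_B\le\varepsilon R_B\qquad\text{for every ball }B.\tag{8}$$
Hence for each $B$, some $\nu_\mu^X$ can serve as $\chi_B$ in Prop. A.4. That proposition gives the theorem, together with
$$\|\nu_\mu-\hat\nu_\mu\|_*\le3\varepsilon.\tag{9}$$
∎

### B.2 Proof of Theorem 3.2

Part 1 proves accuracy. Parts 2–4 establish a general perturbation bound. Parts 5 and 6 apply it to deletion and to sampling.

**1.** Let $\mu$ be an ensemble, let $y=y_\mu$, and let $r=F_\mu(Z)^{1/2}$. Put $c_{XY}=\sum_k|(\nabla x)_k^{XY}|$. These numbers are symmetric, and $c_{XY}\le\sqrt\ell\,\delta(X,Y)$. The triangle inequality through $Z$ gives
$$e_\mu^2\le\sum_{X,Y}\mu_X\mu_Y\,c_{XY}^2\le4\ell\,r^2.\tag{10}$$
Write $\hat\nu_\mu-\nu_\mu^X=(\hat\nu_\mu-\nu_\mu)+(\nu_\mu-\nu_\mu^X)$. By (9) and Prop. A.3,
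$$\delta_1(\hat\nu_\mu,\nu_\mu^X)\le2\sum_Y\mu_Y\sum_k|(\nabla y)_k^{XY}| .$$
Average the inequality $\delta(\hat\nu_\mu,Z)\le\delta_1(\hat\nu_\mu,\nu_\mu^X)+\|\mathbf y^X-\mathbf x^X\|+\delta(X,Z)$ over $\mu$. With (4) and (10), we obtain
$$\delta(M(\mu),Z)\le2e_\mu+64\sqrt\ell\,e_\mu+r\le133\,\ell\,r.\tag{11}$$
This is the first assertion for $N=\infty$. For finite $N$, apply (11) to the empirical ensemble, whose Fréchet function has expectation $F_{\mu_D}$.

**2.** We show that ensembles with $\rho\le2\mu$ satisfy
$$\delta(M(\mu),M(\rho))\le2\sqrt\ell\,\|y_\mu-y_\rho\|_\rho.\tag{12}$$
Decompose $\hat\nu_\mu-\hat\nu_\rho=\eta+\xi$, where
$$\eta=(\hat\nu_\mu-\nu_\mu)+\sum_X\rho_X(\nu_\mu-\nu_\mu^X)+(\nu_\rho-\hat\nu_\rho),\qquad\xi=\sum_X\rho_X(\nu_\mu^X-\nu_\rho^X).$$
By (8) and (9), $\|\eta\|_*\le3\varepsilon+2\varepsilon+3\varepsilon=1/4$. By the Cauchy–Schwarz inequality, $|\xi(f)|\le\sqrt\ell\,\|y_\mu-y_\rho\|_\rho$ for every 1-Lipschitz $f$. Prop. A.3 gives (12).

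**3.** Let $\rho$ be any ensemble supported in the support of $\mu$. Let $g$ and $g_\rho$ be the subgradients in (5) for $\mu$ and $\rho$. Define the family $s$ by
$$\mathbf s^X=(\lambda_\rho-\lambda_\mu)\sum_Y\rho_Y\mathbf g^{XY}+\lambda_\mu\sum_Y(\rho_Y-\mu_Y)\mathbf g^{XY}.$$
Subtracting the two optimality conditions gives, on the support of $\rho$,
$$\mathbf y_\mu^X-\mathbf y_\rho^X=\mathbf s^X-\lambda_\rho\sum_Y\rho_Y(\mathbf g^{XY}-\mathbf g_\rho^{XY}).$$
Take the inner product with $\rho_X(\mathbf y_\mu^X-\mathbf y_\rho^X)$ and sum over $X$. By (6), the last term contributes
$$-\frac{\lambda_\rho}2\sum_{X,Y}\rho_X\rho_Y\big\langle\mathbf g^{XY}-\mathbf g_\rho^{XY},(\nabla y_\mu)^{XY}-(\nabla y_\rho)^{XY}\big\rangle.$$
This is nonpositive, because subgradients of a convex function are monotone. Therefore
$$\|y_\mu-y_\rho\|_\rho\le\|s\|_\rho.\tag{13}$$

**4.** Define $\Phi(X,Y)=(\sqrt\ell\,c_{XY},\ e_\mu\mathbf g^{XY})\in\mathbb R\times(\mathbb R^d)^\ell$. This map depends only on $\mu$. By (5) and (10),
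$$\Phi(X,X)=0,\qquad\sum_{X,Y}\mu_X\mu_Y\|\Phi(X,Y)\|^2\le8\ell^2V(\mu).\tag{14}$$
Let $\mu'$ be an ensemble supported in the support of $\mu$. Put $\tilde\mu=(\mu+\mu')/2$ and
$$\Delta(\mu')^2=\sum_X\tilde\mu_X\Big\|\sum_Y(\mu'_Y-\mu_Y)\Phi(X,Y)\Big\|^2 .$$
We claim that
$$\delta(M(\mu),M(\mu'))\le24\,\Lambda\,\ell^{3/2}\,\Delta(\mu').\tag{15}$$

Let $\rho$ be $\mu'$ or $\tilde\mu$. Then $\rho-\mu=\theta(\mu'-\mu)$ with $\theta=1$ or $\theta=1/2$. In both cases, $\rho\le2\tilde\mu$ and $\theta(\mu+\rho)\le2\tilde\mu$. Symmetry of $c_{XY}$ gives
$$e_\rho-e_\mu=\theta\sum_X(\mu_X+\rho_X)\sum_Y(\mu'_Y-\mu_Y)c_{XY}.$$
Hence $\sqrt\ell\,|e_\rho-e_\mu|\le2\Delta(\mu')$. Since $\|\mathbf g^{XY}\|\le\sqrt\ell$, the two terms of $s$ have $\|\cdot\|_\rho$-norms at most $2\Lambda\ell\Delta(\mu')$ and $\sqrt2\Lambda\ell\Delta(\mu')$. So (13) yields
$$\|y_\mu-y_\rho\|_\rho\le4\Lambda\ell\,\Delta(\mu').$$

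Both $\mu$ and $\mu'$ are at most $2\tilde\mu$. Two applications of (12), passing through $M(\tilde\mu)$, give
$$\begin{aligned}\delta(M(\mu),M(\mu'))&\le2\sqrt\ell\,\big(\|y_{\tilde\mu}-y_\mu\|_\mu+\|y_{\tilde\mu}-y_\mu\|_{\mu'}+\|y_\mu-y_{\mu'}\|_{\mu'}\big)\\&\le2\sqrt\ell\,\big(2\|y_{\tilde\mu}-y_\mu\|_{\tilde\mu}+\|y_\mu-y_{\mu'}\|_{\mu'}\big).\end{aligned}$$
This proves (15).

**5.** Let $\mu=\mu_D$ and $\mu'=\mu^i$. Then $\tilde\mu\le\mu/(1-p)$. Apply Prop. A.1 to $\Phi(X,\cdot)$ for each $X$. With (14) and (15), we obtain
$$\frac1n\sum_i\delta(M(\mu),M(\mu^i))^2\le8(24\Lambda)^2\,\ell^5\,\frac{p}{(1-p)^2(n-1)}\,V(\mu).\tag{16}$$
This is the second assertion for $N=\infty$.

**6.** Let $\mu'$ be the empirical ensemble of independent draws $X_1,\dots,X_N$ from an ensemble $\mu$. Put
$$\bar\Phi(X)=\sum_Y\mu_Y\Phi(X,Y),\qquad v(X)=\sum_Y\mu_Y\|\Phi(X,Y)\|^2,\qquad G(X)=\frac1N\sum_b\big(\Phi(X,X_b)-\bar\Phi(X)\big).$$
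For fixed $X$, we have $\mathbb E\|G(X)\|^2\le v(X)/N$. Given $X_1$, the first summand of $G(X_1)$ is $-\bar\Phi(X_1)$, and the others are independent and centered. Since $\|\bar\Phi(X_1)\|^2\le v(X_1)$, it follows that $\mathbb E\|G(X_1)\|^2\le\mathbb E\,v(X_1)/N$.

These two bounds control the two halves of $\tilde\mu$. Thus $\mathbb E\,\Delta(\mu')^2\le8\ell^2V(\mu)/N$, and (15) gives
$$\mathbb E\,\delta(M(\mu),M(\mu'))^2\le8(24\Lambda)^2\,\ell^5\,V(\mu)/N.\tag{17}$$
Apply (17) to $\mu_D$ and to each $\mu^i$, noting that $V(\mu^i)\le V(\mu_D)/(1-p)$. The triangle inequality and (16) give the second assertion for finite $N$. This argument does not depend on how different runs are coupled. ∎

### B.3 Proof of Proposition 3.3

Let the data lie in $\{0,1\}$, and fix a unit vector $u$. On a bag with mean $t$, the base algorithm returns $\ell$ copies of $tu/\sqrt\ell$. Then $V(\mu_D)\le1/(4m)$ for every $D$.

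Let $D_j$ and $D_j'$ be the datasets with $j$ ones and sizes $n$ and $n-1$. The ensembles of $D_0$ and $D_n$ are point masses. A finite accuracy factor therefore forces $\delta(W(D_0),W(D_n))=1$ almost surely.

We obtain $D_j'$ by deleting any of the $n-j$ zeros of $D_j$, or any of the $j+1$ ones of $D_{j+1}$. Put $I^*=\max_jI(D_j)$. The triangle inequality along $D_0,D_0',D_1,\dots,D_n$ gives
$$1\le2\sum_{j=1}^n\sqrt{nI^*/j}\le4n\sqrt{I^*}.$$
A maximizing dataset $D$ thus has $I(D)\ge\frac1{16n^2}\ge\frac m{4n^2}V(\mu_D)$. The assertion follows from $p\le m/n$. ∎

### B.4 Proof of Theorem 3.4

Topological obstructions to continuous aggregation are classical in social choice [3]. We need a quantitative one for discrete datasets. It rests on Dold's theorem [6]: if a nontrivial finite group acts freely on the spheres $S^a$ and $S^b$, and there is a continuous equivariant map $S^a\to S^b$, then $a\le b$.

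**1.** We define the base algorithm. Regard $\mathbb C^{\ell+1}$ as a real subspace of $\mathbb R^d$, and let $\omega=e^{2\pi i/\ell}$. For a unit vector $v\in\mathbb C^{\ell+1}$, let $Q(v)$ be the model with components $\omega v,\omega^2v,\dots,\omega^\ell v$. This is a regular polygon, and $Q(\omega v)=Q(v)$.

Data points are Hermitian matrices of order $\ell+1$, with the Frobenius norm $\|\cdot\|_F$. The base algorithm computes the mean $H$ of its input, selects a unit eigenvector $u$ for the largest eigenvalue by a fixed rule, and returns $Q(u)$.

For unit vectors $u$ and $v$,
$$\min_\varphi|u-e^{i\varphi}v|^2=2-2|u^*v|\le2-2|u^*v|^2=\|uu^*-vv^*\|_F^2 .$$
Every phase is within $\pi/\ell$ of a power of $\omega$. For $\tau>0$, the selected $u$ minimizes $\|H-\tau uu^*\|_F$ among unit vectors, so $\tau\|uu^*-vv^*\|_F\le2\|H-\tau vv^*\|_F$. Together these facts give
$$\delta(Q(u),Q(v))\le\frac\pi{\sqrt\ell}+\frac{2\sqrt\ell}\tau\,\|H-\tau vv^*\|_F.\tag{18}$$

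**2.** We define the datasets. Let $q=(\ell+1)^2$, and let $E_1,\dots,E_q$ be an orthonormal basis of the Hermitian matrices. Assume that $n\ge8q$. Then $b=\lfloor n/(2q)\rfloor$ satisfies $b\ge4$ and $b\ge n/(4q)$.

For $a\in\mathbb Z^q$ with $\|a\|_\infty\le b/2$, let $D_a$ contain $b+a_j$ copies of $E_j$ and $b-a_j$ copies of $-E_j$ for each $j$. Pad it with zero matrices to size $n$.

For a unit vector $v$, put
$$t_j(v)=\frac b4\langle vv^*,E_j\rangle,\qquad\beta_a(v)=\prod_j\big(1-|a_j-t_j(v)|\big)_+ .$$
The weights $\beta_a(v)$ are continuous, sum to one over $\mathbb Z^q$, and do not depend on the phase of $v$. Call $a$ *active* at $v$ if $\beta_a(v)>0$. The active vectors form a product of sets of at most two consecutive integers. They satisfy $\|a\|_\infty\le b/4+1\le b/2$.

Let $a$ be active at $v$, and put $\tau=b/(2n)\ge1/(8q)$. The mean of $D_a$ is within $2\sqrt q/n$ of $\tau vv^*$. The mean of a bag has mean squared deviation at most $1/m$ from the mean of $D_a$. By (18),
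$$F_{\mu_{D_a}}(Q(v))^{1/2}\le\frac\pi{\sqrt\ell}+16q\sqrt\ell\,\Big(\frac1{\sqrt m}+\frac{2\sqrt q}n\Big)\le\frac4{\sqrt\ell}$$
whenever $m,n\ge m_0(\ell)$, for a suitable $m_0(\ell)\ge 8q$. An accuracy factor $\ell/8$ then implies
$$\mathbb E\,\delta(W(D_a),Q(v))\le\sqrt\ell/2.\tag{19}$$

**3.** We construct an invariant that vanishes only at zero. For $z\in\mathbb C^\ell$ with $z_k=r_ke^{i\theta_k}$, put $\psi_j(z)=\sum_kr_ke^{ij\theta_k}$ and $\psi=(\psi_1,\dots,\psi_\ell)$. We use a standard power-sum argument [18, Chapter 5]. The Fejér kernel
$$\mathcal F(\theta)=\sum_{|j|\le\ell}\Big(1-\frac{|j|}{\ell+1}\Big)e^{ij\theta}$$
is nonnegative, and $\mathcal F(0)=\ell+1$. Hence
$$\psi_0(z)^2+2\|\psi(z)\|^2\ge\sum_{k,k'}r_kr_{k'}\mathcal F(\theta_k-\theta_{k'})\ge(\ell+1)\|z\|^2 .$$
Since $\psi_0(z)^2\le\ell\|z\|^2$, we obtain $\|\psi(z)\|\ge\|z\|/\sqrt2$. The map $re^{i\theta}\mapsto re^{ij\theta}$ is $j$-Lipschitz. So $\psi_j$ is $j\sqrt\ell$-Lipschitz, and $\psi$ is $\ell^2$-Lipschitz.

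For a model $X$, project its components $x_k$ onto $\mathbb C^{\ell+1}$ and put $\Psi(X,v)=\psi(x_1^*v,\dots,x_\ell^*v)$. This does not depend on the order of the components. It is continuous in $v$ and $\ell^2$-Lipschitz in $X$. It also satisfies
$$\Psi_j(X,e^{i\varphi}v)=e^{ij\varphi}\Psi_j(X,v),\qquad\|\Psi(X,v)\|\ge\frac{\sqrt\ell-\delta(X,Q(v))}{\sqrt2}.\tag{20}$$

**4.** Define the continuous map $G:S^{2\ell+1}\to\mathbb C^\ell$ by
$$G(v)=\sum_a\beta_a(v)\,\mathbb E\,\Psi(W(D_a),v).$$
Take a prime $s>\ell$. Let an $s$-th root of unity $\gamma$ act on $S^{2\ell+1}$ by scalar multiplication, and on $S^{2\ell-1}\subset\mathbb C^\ell$ by $(z_j)\mapsto(\gamma^jz_j)$. Both actions are free. If $G$ had no zero, then $G/\|G\|$ would be equivariant by (20), contrary to Dold's theorem. So $G(v)=0$ for some $v$.

**5.** Fix such a $v$ and an active $a$. By (19) and (20), $\mathbb E\|\Psi(W(D_a),v)\|\ge\sqrt{\ell/8}$. Subtract $G(v)=0$ inside the norm and apply Jensen's inequality. We find an active $a'$ such that two independent runs satisfy
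$$\mathbb E\,\delta(W(D_a),W(D_{a'}))\ge\ell^{-2}\sqrt{\ell/8}.$$

Changing one coordinate of $a$ by one amounts to deleting a point and inserting another. So $D_a$ and $D_{a'}$ are joined by at most $2q$ deletions and insertions of points $\pm E_j$, and all datasets of size $n$ on this path have active indices. If $a=a'$, we delete and reinsert one such point.

Take independent runs along the path. By the triangle inequality, there are a dataset $D$ of size $n$ on the path and a point $\pm E_j$ whose deletion changes the output by at least $\ell^{-2}\sqrt{\ell/8}/(2q)$ in expectation. This point occurs at least $b/2\ge n/(8q)$ times in $D$. Therefore
$$I(D)\ge\frac1{8q}\cdot\frac1{32\,q^2\ell^3}\ge\frac1{256(\ell+1)^9}.\qquad∎$$

### B.5 Proof of Theorem 3.6

**1.** Put $r=F_\mu(Z)^{1/2}$ and $\alpha=\alpha_Z$. If $r\ge\alpha/8$, the assertion follows from (11). So assume that $r<\alpha/8$. Let $\vartheta$ be the mass of the models with $\delta(X,Z)\ge\alpha/4$. Markov's inequality gives $\vartheta\le16r^2/\alpha^2<1/4$. Let $\rho$ be $\mu$ conditioned on $\delta(X,Z)<\alpha/4$. Then $F_\rho(Z)\le r^2$.

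**2.** We show that $\delta(M(\rho),Z)\le1.02\,r$. Fix $\mathbf z\in Z$. Reordering the fixed representations, and the matchings with them, does not change the fused mean. So we may assume that $\|\mathbf x^X-\mathbf z\|=\delta(X,Z)$ on the support of $\rho$. By (1), all matchings within this support are then the identity.

Let $y=y_\rho$, and regard $\mathbf z$ as a constant family. Then $\nabla(y-\mathbf z)=\nabla y$. By (5) and (6),
$$\sum_X\rho_X\langle\mathbf x^X-\mathbf y^X,\mathbf y^X-\mathbf z\rangle=\tfrac12\lambda_\rho T_\rho(y)\ge0.$$
It follows that $\|y-\mathbf z\|_\rho\le\|x-\mathbf z\|_\rho\le r$.

The inequality of Prop. A.5 remains true if we keep a single index $k$. So Prop. A.4 applies to the probability measure $\sum_X\rho_X[y_k^X]$, which therefore has an atom $a_k$ of mass at least $1-\varepsilon$. Hence $(1-\varepsilon)\|\mathbf a-\mathbf z\|^2\le r^2$, and $\|\mathbf a-\mathbf z\|\le1.02\,r<\alpha/2$.

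A transposition fixing $\mathbf a$ would move $\mathbf z$ by less than $\alpha$. So the $a_k$ are distinct. Each has mass at least one in $\hat\nu_\rho$, whose total mass is $\ell$. Thus $M(\rho)$ is the orbit of $\mathbf a$.

**3.** We compare $M(\mu)$ and $M(\rho)$ by means of (15). From (10),
$$\|\Phi(X,Y)\|\le\ell\,\big(\delta(X,Z)+\delta(Y,Z)+2r\big).$$
We have $\rho-\mu=\vartheta\rho$ on the support of $\rho$, and $\rho-\mu=-\mu$ elsewhere. So
$$\sum_Y|\rho_Y-\mu_Y|=2\vartheta,\qquad\sum_Y|\rho_Y-\mu_Y|\,\delta(Y,Z)\le(\vartheta+\sqrt\vartheta)\,r.$$
Minkowski's inequality now gives
$$\Delta(\rho)\le\ell r\,(7\vartheta+\sqrt\vartheta)\le8\ell r\sqrt\vartheta\le32\,\ell\,r^2/\alpha.$$
The assertion follows from (15) and Part 2. ∎

### B.6 Proof of Corollary 3.7

**1.** The *lift* of a tuple $\mathbf x$ is the tuple $(gx_k)$ with $\ell|K|$ components, indexed by the pairs $(g,k)$. We claim that two lifts have squared distance $|K|\,\delta_K(X,Y)^2$.

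A matching of the form $(g,k)\mapsto(gg_k,\sigma(k))$ attains this value. Conversely, any matching of the lifts induces a $|K|$-regular bipartite multigraph on the indices $k$. By König's theorem, it splits into $|K|$ perfect matchings. Each of them has squared cost at least $\delta_K(X,Y)^2$, which proves the claim.

**2.** Form the fused mean of the lifted ensemble, using lifts as representations and optimal matchings of the above form. For $h\in K$, the transformation $y^X_{(g,k)}\mapsto h\,y^X_{(h^{-1}g,k)}$ preserves the function (3). Since the minimizer is unique, each fused tuple $\mathbf y^X$ is again a lift.

Consequently, $\nu_\mu$ and $\hat\nu_\mu$ are $K$-invariant. By Part 1 of the proof of Prop. A.4, the mass of $\hat\nu_\mu$ at a point $a$ equals the mass of some $\nu_\mu^X$ at $a$. It is therefore a multiple of the order of the stabilizer of $a$ in $K$. So $\hat\nu_\mu$ is a sum of measures of the form $\sum_g[ga]$. By Theorem 3.1, there are $\ell$ summands.

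Hence the fused mean is itself a lift, and we return the corresponding model. Both assertions of Theorem 3.2 are invariant under rescaling of the metric, so they carry over by Part 1. ∎
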